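# Minimizing strongly convex functions through a smooth gradient-norm merit function: the deterministic complexity exponent is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended delayed weighted gradient method minimizes a $\sigma$-strongly convex function $f$ by monitoring the merit function $r=\frac12\|\nabla f\|^2$ while moving along $-\nabla f$. We ask how fast the problem can be solved from $r$ and $\nabla r$ alone. Assume that $f$ is $C^2$ and that $\nabla r$ is globally $L$-Lipschitz, and let $Q=L/\sigma^2$. For quadratics the answer is of order $Q^{1/2}$. In general $r$ is nonconvex, and the Polyak–Łojasiewicz inequality gives only the order $Q$. We prove that the correct exponent for deterministic methods in high dimension is $3/4$. Given $\sigma$ and $L$, a momentum method with a line search reduces $\|\nabla f\|$ by a factor $\epsilon$ in $O(Q^{3/4}\log(2Q)\log(2/\epsilon))$ evaluations. Conversely, every deterministic method needs $Q^{3/4}/(\log Q)^{O(1)}$ evaluations to halve $\|\nabla f\|$, even for $C^\infty$ functions.

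**MSC:** 65K05, 90C25, 90C60

**Keywords:** Gradient methods; Merit functions; Strongly convex functions; Lower complexity bounds

## 1. Introduction

Let $A$ be a symmetric positive definite matrix with condition number $\kappa$, and let $f(x)=\frac12x^\top Ax-b^\top x$. The minimizer of $f$ is the only zero of the merit function

$$r(x)=\tfrac12\|\nabla f(x)\|^2. \tag{1.1}$$

The delayed weighted gradient method (DWGM) [1,2] minimizes $r$ over the space spanned by the gradients of $f$, and gains one digit in $O(\kappa^{1/2})$ iterations. One may instead use only $r$ and its own gradient. This amounts to solving the normal equations, for which the conjugate gradient method needs $O(\kappa)$ iterations per digit. That order is optimal in high dimension [4].

Andreani, Oviedo, Raydan and Secchin [3] extended DWGM to $\sigma$-strongly convex functions. Their method never evaluates $f$. It computes $r$ and $\nabla r=\nabla^2f\,\nabla f$ at every iteration and performs its line search on $r$. Its step-size theory is governed by $Q=L/\sigma^2$, where $L$ is a Lipschitz constant of $\nabla r$. For quadratics, $Q=\kappa^2$. The search direction, however, is still $-\nabla f$. We study what happens when this direction is withheld: *how many evaluations of $(r,\nabla r)$ are needed to minimize $f$?*

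No information is lost in principle, since $r$ determines $f$ up to a constant [5, Theorem 3.8]. The difficulty is that $r$ need not be convex. It does satisfy the Polyak–Łojasiewicz inequality $\|\nabla r\|^2\ge2\sigma^2r$, so steepest descent on $r$ needs $O(Q)$ evaluations per digit [6]. This method is also called Hamiltonian gradient descent [7, Theorem 3.2], and its bound is the best global one known to us. For general smooth functions satisfying that inequality, Yue, Fang and Lin [8] proved that no deterministic method improves the order $Q$. Acceleration is possible under stronger conditions such as quasar-convexity [9]. The complexity of Gauss–Newton methods, which also use the residual vector and its Jacobian, is studied in [10].

Under the global Lipschitz condition on $\nabla r$ considered in [3, (2.12)], we show that the answer lies strictly between $Q^{1/2}$ and $Q$. For deterministic methods that know $\sigma$ and $L$, in high dimension, the cost of halving the gradient norm is $Q^{3/4}$ up to logarithmic factors. Thus merit functions of the form (1.1) admit global acceleration, but not as much as in the linear case.

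Section 2 presents the algorithm and its analysis. Section 3 proves the lower bound, and Section 4 contains final remarks.

**Notation.** $\|\cdot\|$ denotes the Euclidean norm and the induced norms of linear and multilinear maps. We write $D^ia$ for the $i$th derivative of $a$, and $C$ for absolute constants.

## 2. An accelerated method for the merit function

We wish to minimize $f:\mathbb R^n\to\mathbb R$ under the following hypotheses:

**H1** $f$ is twice continuously differentiable and $\sigma$-strongly convex;

**H2** $\nabla r$ is $L$-Lipschitz on $\mathbb R^n$.

An *evaluation* at $x$ returns $r(x)$ and $\nabla r(x)$. By H1,

$$\nabla f(x)^\top\nabla r(x)\ge2\sigma r(x),\qquad \|\nabla r(x)\|\ge\sigma\|\nabla f(x)\|\ge\sigma^2\|x-x^*\|, \tag{2.1}$$

where $x^*$ is the minimizer. In particular, $Q=L/\sigma^2\ge1$.

Each iteration has two phases: a search along a momentum vector $v_k$, and a gradient step on $r$. Let $\gamma=Q^{-1/4}/10$. The search looks for $s\ge0$ such that $z=x_k+sv_k$ and $w=\nabla r(z)/L$ satisfy

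$$r(z)\le r(x_k)-\gamma Ls\|v_k\|^2, \tag{2.2a}$$

$$w^\top v_k\ge-2\gamma\|v_k\|^2-\tfrac14\|w\|^2. \tag{2.2b}$$

We first try $s=0$. If it is rejected, we bisect the interval $[0,\,2r(x_k)/(\gamma L\|v_k\|^2)]$. A midpoint violating (2.2a) becomes the right endpoint. A midpoint violating only (2.2b) becomes the left endpoint. Bisection is also used to combine momentum with nonconvexity in [9].

> **Algorithm 1** Accelerated merit function method.
>
> **Require:** $x_0$, $\sigma$, $L$; $v_0=0$, $k\leftarrow0$.
>
> 1. **while** $r(x_k)>0$ **do**
> 2. $\quad$ find $s_k\ge0$ satisfying (2.2)
> 3. $\quad z_k=x_k+s_kv_k,\qquad w_k=\nabla r(z_k)/L$
> 4. $\quad x_{k+1}=z_k-w_k$
> 5. $\quad v_{k+1}=(1-10\gamma)(v_k-w_k),\qquad k\leftarrow k+1$
> 6. **end while**

### 2.1. Convergence analysis of Algorithm 1

Replacing $f$ by $f/\sqrt L$ changes neither $Q$ nor the iterates. In the proofs of this subsection we therefore take $L=1$, so that $\sigma=Q^{-1/2}$ and $10\gamma=\sqrt\sigma$.

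**Theorem 2.1.** *Under H1–H2, Algorithm 1 is well defined, and each iteration uses at most $12+\frac32\log_2Q$ evaluations.*

**Proof.** Suppose that $s=0$ is rejected. Then (2.2b) fails, so $\|v_k\|>\frac14\|\nabla r(x_k)\|$. By (2.1), $\|v_k\|^2>\sigma^2r(x_k)/8$. The initial interval thus has length less than $16/(\gamma\sigma^2)$, and (2.2a) fails at its right endpoint because $r\ge0$.

In every interval $[a,b]$ of the bisection, (2.2a) holds at $a$ and fails at $b$, while (2.2b) fails at $a$. By H2,

$$r(x_k+bv_k)\le r(x_k+av_k)-2\gamma(b-a)\|v_k\|^2+\tfrac12(b-a)^2\|v_k\|^2 .$$

If $b-a\le2\gamma$, this would give (2.2a) at $b$. Hence the number $j$ of rejected midpoints satisfies $2^j<8/(\gamma\sigma)^2=800Q^{3/2}$. The iteration uses $j+2$ evaluations. □

The next lemma shows that H2 controls the Hessian of $f$. Its proof is the usual semiconcavity argument of optimal control [12], applied to the action of the second-order system studied in [5].

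**Lemma 2.1.** *Under H1–H2, $\nabla^2f(x)\preceq\sqrt L\,I$ for all $x$.*

**Proof.** Every $C^1$ curve $y$ converging to $x^*$ satisfies

$$f(y(0))-f(x^*)=-\int_0^\infty\nabla f(y)^\top\dot y\,dt\le\int_0^\infty\Big(\tfrac12\|\dot y\|^2+r(y)\Big)dt .$$

Equality holds for the solution $y$ of $\dot y=-\nabla f(y)$, $y(0)=x$. Apply the inequality to the curves $y(t)\pm e^{-t}\xi$, add, and use H2 with $L=1$:

$$f(x+\xi)+f(x-\xi)-2f(x)\le\int_0^\infty2e^{-2t}\|\xi\|^2dt=\|\xi\|^2 .\qquad\square$$

**Theorem 2.2.** *Under H1–H2, the sequence $\{\|\nabla f(x_k)\|\}$ generated by Algorithm 1 is nonincreasing, and*

$$\|\nabla f(x_k)\|^2\le\frac54\Big(1-\frac1{12\,Q^{3/4}}\Big)^k\|\nabla f(x_0)\|^2 .$$

*Hence, for $0<\epsilon<1$, the gradient norm is reduced by the factor $\epsilon$ within $O(Q^{3/4}\log(2Q)\log(2/\epsilon))$ evaluations.*

**Proof.** By H2 and (2.2a), $r(x_{k+1})\le r(z_k)-\frac12\|w_k\|^2\le r(x_k)$. Define

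$$E(x,v)=r(x)+\tfrac14\|v\|^2+\gamma\nabla f(x)^\top v .$$

Cross terms of this kind are classical for damped gradient systems [13]. Here the cross term contains $\nabla f$, which the algorithm never sees. Since $\gamma\le1/10$,

$$\tfrac45\big(r(x)+\tfrac14\|v\|^2\big)\le E(x,v)\le\tfrac65\big(r(x)+\tfrac14\|v\|^2\big). \tag{2.3}$$

Lemma 2.1 gives $(\nabla f(z_k)-\nabla f(x_k))^\top v_k\le s_k\|v_k\|^2$. With (2.2a), this yields $E(z_k,v_k)\le E(x_k,v_k)$.

Now drop the index $k$, and put $g=\nabla f(z)$ and $\bar v=v-w$. By (2.2b),

$$\|\bar v\|^2\le(1+4\gamma)\|v\|^2+\tfrac32\|w\|^2 .$$

Using Lemma 2.1, (2.1) and Young's inequality,

$$\begin{aligned}\nabla f(x_{k+1})^\top v_{k+1}&\le g^\top v-2\sigma r(z)+\sqrt\sigma\|g\|\|\bar v\|+\|w\|\|\bar v\|\\&\le g^\top v-\sigma r(z)+\|\bar v\|^2+\tfrac12\|w\|^2 .\end{aligned}$$

Since $\frac14(1-10\gamma)^2+\gamma\le\frac14(1-6\gamma)$, these estimates give

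$$\begin{aligned}E(x_{k+1},v_{k+1})&\le(1-\gamma\sigma)r(z)+\tfrac14(1-2\gamma)\|v\|^2+\gamma g^\top v+\big(\tfrac38+\tfrac\gamma2-\tfrac12\big)\|w\|^2\\&\le E(z,v)-\gamma\sigma\big(r(z)+\tfrac14\|v\|^2\big).\end{aligned}$$

By (2.3), each iteration multiplies $E$ by at most $1-\frac56\gamma\sigma=1-Q^{-3/4}/12$. The claims follow from $E(x_0,0)=r(x_0)$, (2.3) and Theorem 2.1. □

**Remark 2.1.** The proofs of Theorems 2.1 and 2.2 apply unchanged if $\nabla f$ is replaced by a $C^1$ map $F$ that is $\sigma$-strongly monotone and $\sqrt L$-Lipschitz, provided that $r=\frac12\|F\|^2$ satisfies H2. They then improve the factor $1-1/Q$ of Hamiltonian gradient descent for strongly convex–strongly concave saddle point problems [7].

**Remark 2.2.** If $\nabla f$ is available, Lemma 2.1 and Nesterov's method [11] give the bound $O(Q^{1/4}\log(2Q/\epsilon))$ under H1–H2.

## 3. A lower complexity bound

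A *deterministic merit method* starts from a given $x_0$ and chooses each point $x_{k+1}$ as an arbitrary function of $\sigma$, $L$ and the evaluations at $x_0,\dots,x_k$. Trial points and the final output are counted among these points.

**Theorem 3.1.** *There are absolute constants $C$ and $Q_0$ such that, whenever $Q=L/\sigma^2\ge Q_0$, some integer $N\ge Q^{3/4}/(\log Q)^C$ has the following property. For every deterministic merit method in dimension $n\ge2N+1$, there is $f\in C^\infty(\mathbb R^n)$ satisfying H1–H2 with*

$$\|\nabla f(x_k)\|>\tfrac12\|\nabla f(x_0)\|,\qquad k=0,\dots,N .$$

As in [4,11], we build a function whose gradient reveals one coordinate per evaluation. As in [14,8], we lengthen it by inserting quadratic chains. The new difficulty is that this function must be the merit function of a strongly convex $f$. We first construct a convex function $\phi$. We then construct a function $\tilde\phi$ that reveals one coordinate at a time and still decreases along $-\nabla\phi$. Finally, one extra variable turns an increasing function of $\tilde\phi$ into an exact merit function.

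Fix an integer $h\ge2$. We write $X\lesssim Y$ if $X\le h^CY$. Only derivatives of order at most five occur, so constants depending on the order are absolute. Let $\Pi_k$ be the projection onto the first $k$ coordinates, with range $V_k$ and $V_0=\{0\}$. Fix a $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

### 3.1. A convex function on a binary tree

Set

$$\theta=\frac{h-1}{2h},\quad U=3h\theta^{-h},\quad \Delta=\sqrt{1+U^2}+2h,\quad \eta=\frac1{40h^2},\quad \mu=\frac{\eta^2}{2\Delta},\quad m=\lceil\mu^{-1/2}\rceil .$$

Then $2^h\le\mu^{-1}\lesssim2^h$, $\mu m^2\le4$ and $\mu h^2\le1$.

Number the nodes of the complete binary tree of depth $h$ depth first, each node before its descendants. An internal node $I$ carries one coordinate $u_I$, and a leaf carries a block $u_I\in\mathbb R^m$. Listing the blocks in order gives $u\in\mathbb R^d$, where

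$$d\ge2^hm\ge2^{3h/2}. \tag{3.1}$$

Let $\ell(I)$ be the index of the last coordinate of $I$, and let $I^-$ be its parent. Let $\pi\in\mathbb R^m$ be the unit vector with last entry $2^{-1/2}$ and all other entries $(2m-2)^{-1/2}$. Put $\pi^I=\pi$ for leaves and $\pi^I=1$ otherwise. Define

$$\rho_I=u_I-t_I\pi^I,\qquad t_1=U,\qquad t_I=\theta u_{I^-}\quad(I>1).$$

We split the nodes into $2h+1$ groups: the root, the left children at each depth, and the right children at each depth. Let $\rho_G$ collect the residuals of the group $G$, and set

$$\phi_0(u)=\sum_G\Psi(\rho_G),\qquad\Psi(\rho)=\sqrt{1+\|\rho\|^2}.$$

The linear part of $u\mapsto\rho$ has norm at most $2$. Thus $\|\nabla\phi_0\|\le3h$ and $0\preceq\nabla^2\phi_0\preceq4I$. Also $\phi_0(0)=\Delta$. With $\nu_G=1/\Psi(\rho_G)$ and $v_I=\nu_G\rho_I$ for $I\in G$, the block $I$ of the gradient is

$$\nabla_I\phi_0=v_I-\theta\sum_{I'\text{ child of }I}v_{I'}^\top\pi^{I'}. \tag{3.2}$$

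**Lemma 3.1.** *Let $k<d$, let $J\in G$ be the node containing coordinate $k+1$, and let $u\in V_k$ satisfy $\|\Pi_k\nabla\phi_0(u)\|\le1/(2h)$. Then $t_J\ge2h$ and $\partial_{\ell(J)}\phi_0(u)\le-1/(2h)$. If $J$ is a leaf, then also $\Psi(\rho_G)\le6h^2$.*

**Proof.** The children of the nodes of any group $G'$ lie in two groups, and $\|v\|\le1$ on each group. So the subtracted term in (3.2), taken over $I\in G'$, has norm at most $2\theta=1-1/h$. Split $\rho_{G'}$ into its part $\rho'$ on the first $k$ coordinates and the remainder $\rho''$. Then $\nu_{G'}\|\rho'\|\le1-1/(2h)$, whence

$$\nu_{G'}^2(1+\|\rho''\|^2)=1-\nu_{G'}^2\|\rho'\|^2\ge\frac1{2h}. \tag{3.3}$$

Let $I$ be $J$ or an ancestor of $J$. Any later node in the group of $I$ has its parent after the whole subtree of $I^-$, hence after $J$. Its residual is therefore zero.

For a proper ancestor $I$ this means $\rho''=0$, and (3.3) gives $|\rho_I|\le\sqrt{2h}\le h$. If $J$ has depth $i$, it follows that

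$$|t_J-\theta^iU|\le h(\theta+\theta^2+\cdots)\le h .$$

So $t_J\ge2h$, and $t_J\le4h$ if $J$ is a leaf.

In the group of $J$ we have $\|\rho''\|\le t_J$, so (3.3) gives $\nu_Gt_J\ge1/(2\sqrt h)$. The children of $J$, if any, have zero residual. Hence

$$\partial_{\ell(J)}\phi_0\le-\nu_Gt_J/\sqrt2\le-1/(2h).$$

For a leaf, $\Psi(\rho_G)\le8h^{3/2}\le6h^2$. □

Next we make the function strongly convex, and radial at infinity. Fix a convex $C^\infty$ function $S$ with $S(t)=0$ for $t\le-3$ and $S(t)=t+2$ for $t\ge-1$. Let

$$\psi(u)=\mu^{-1}S\big(\mu\phi_0(u)-\tfrac12\mu^2\|u\|^2\big),\qquad\phi(u)=\mu\|u\|^2+\psi(u).$$

Write $p=\nabla\phi$, $H=\nabla^2\phi$ and $\mathcal La=p^\top\nabla a$. With $S'\in[0,1]$ and $S''\ge0$ evaluated at the argument above,

$$\begin{aligned}p&=S'\nabla\phi_0+(2-S')\mu u,\\ H&=S'\nabla^2\phi_0+(2-S')\mu I+\mu S''(\nabla\phi_0-\mu u)(\nabla\phi_0-\mu u)^\top .\end{aligned}\tag{3.4}$$

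We have $S'=1$ when $\mu^2\|u\|^2\le2$, and $\psi=0$ when $\mu\|u\|\ge10h$. Thus $\|\nabla\psi\|\le13h$, and both $p$ and $\nabla\psi$ are $B$-Lipschitz for an absolute constant $B\ge1$. Since $S(t)\ge t+2$,

$$\phi(u)\ge\frac2\mu+\frac\mu2\|u\|^2,\qquad\phi(0)=\frac2\mu+\Delta. \tag{3.5}$$

Let $\Omega=\{u:\mu\|u\|\le11h\}$. On $\Omega$ we have $\|p\|\le25h$, and the derivatives of $p$ are $\lesssim1$.

### 3.2. Revealing one coordinate at a time

Let $s_j(u)=\sum_{i\ge j}u_i^2$, with $s_0=\infty$. For $0<\delta\le1$ define

$$\Theta(u)_j=\big(1-e^{-s_j(u)/\delta^2}\big)u_j .$$

Gates depending on tail norms appear in [15]. The Gaussian form is chosen here because it makes $\Theta$ monotone.

**Lemma 3.2.** *The map $\Theta$ has the following properties.*

*(i) $\|\Theta(u)-u\|\le\delta$, $\|D^i\Theta\|\le C\delta^{1-i}$ for $1\le i\le5$, and $|u^\top(\xi-D\Theta(u)\xi)|\le C\delta\|\xi\|$.*

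*(ii) If $u\in V_k$, then $\nabla(a\circ\Theta)(u)\in V_k$ for every smooth function $a$.*

*(iii) If $s_k(u)\ge\delta^2$, then $\xi^\top D\Theta(u)\xi\ge\frac12\|\Pi_k\xi\|^2$.*

**Proof.** By scaling, take $\delta=1$. The derivatives of the Gaussian $e^{-s_j}$ have norm at most $Ce^{-s_j/2}$. For unit vectors $\xi^1,\dots,\xi^i$, the $j$th entry of $D^i(u-\Theta(u))[\xi^1,\dots,\xi^i]$ is therefore bounded by $Ce^{-s_j/2}(|u_j|+\sum_l|\xi_j^l|)$. Since $u_j^2=s_j-s_{j+1}$, comparison with an integral gives $\sum_je^{-\alpha s_j}u_j^2\le1/\alpha$ for $\alpha>0$. These two facts imply (i).

If $u\in V_k$, the columns of $D\Theta(u)$ with index greater than $k$ vanish. This proves (ii).

For (iii), let $A_j=\sum_{i\ge j}u_i\xi_i$. Then

$$\xi^\top D\Theta\,\xi=\sum_j(1-e^{-s_j})\xi_j^2+2\sum_je^{-s_j}A_j(A_j-A_{j+1}).$$

The first term is at least $\frac12\|\Pi_k\xi\|^2$. The second is at least

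$$\sum_je^{-s_j}(A_j^2-A_{j+1}^2)=\sum_j(e^{-s_j}-e^{-s_{j-1}})A_j^2\ge0 .\qquad\square$$

Composition with $\Theta$ reveals no new coordinate, so we add terms that reveal the next one. For $x\in\mathbb R^m$ and $\zeta_i=x_i/\pi_i$, let

$$Tx=\big(\zeta_1,\ \sqrt m(\zeta_2-\zeta_1),\ \dots,\ \sqrt m(\zeta_m-\zeta_{m-1})\big).$$

Then $T\pi=e_1$ and $\|T\|\le4m$. By the Cauchy–Schwarz inequality, $\|Tx\|\ge|x_m|$. With $\tau=\eta/(3B)$, define

$$\omega_J(u)=\vartheta(\mu^2\|u\|^2)\;\vartheta\Big(\frac{s_{\ell(J)}}{\tau^2}\Big)\Big(1-\vartheta\Big(\frac{s_{\ell(J-1)}}{4\tau^2}\Big)\Big),$$

omitting the last factor for the root. On the support of $\omega_J$ we have $s_{\ell(J)}\le2\tau^2$ and, for $J>1$, $s_{\ell(J-1)}\ge4\tau^2$. The supports are therefore disjoint. Let $P=\sum_JP_J$, where

$$P_J=\begin{cases}-\omega_Ju_J,&J\text{ internal},\\[2pt] \omega_J\,\vartheta\Big(\dfrac{\Psi(\rho_G(\Theta(u)))}{10h^2}\Big)\log(1+\|y\|^2),&J\in G\text{ a leaf},\end{cases}$$

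and $y=T\rho_J=Tu_J-\theta u_{J^-}e_1$.

On the support of a leaf term, $S'=1$ and $\Psi(\rho_G(u))\le21h^2$. There $\log(1+\|y\|^2)\lesssim1$, because $\log m\lesssim1$. Moreover, (3.2) and (3.4) give $\mathcal L\rho_J=\alpha\rho_J+\beta\pi$, with $\alpha=\nu_G+\mu$ and $\beta=-\theta\nabla_{J^-}\phi_0$. Hence

$$\mathcal L\log(1+\|y\|^2)=\frac{2\alpha\|y\|^2+2\beta y_1}{1+\|y\|^2}. \tag{3.6}$$

It follows that $|P|,|\mathcal LP|\le B_1$ for some $1\le B_1\lesssim1$. The bound $B_1$ is independent of $\delta$, since it involves only the first derivative of $\Theta$.

**Lemma 3.3.** *There are $\delta,\varepsilon,\lambda\in(0,1]$, all $\gtrsim1$, such that*

$$\tilde\phi(u)=\mu\|u\|^2+\psi(\Theta(u))+\varepsilon P(u)$$

*has the following properties.*

*(i) $|\tilde\phi-\phi|\le1$, and $\tilde\phi=\phi=\mu\|u\|^2$ outside $\Omega$.*

*(ii) $\nabla\tilde\phi(u)\in V_{k+1}$ whenever $u\in V_k$ and $k<d$.*

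*(iii) $\mathcal L\tilde\phi(u)\ge\lambda$ whenever $u\in\Omega$ and $|u_d|<\delta$.*

**Proof.** For $u\in\Omega$, let $k$ be the largest index with $s_k(u)\ge\delta^2$. By Lemma 3.2,

$$\begin{aligned}\mathcal L(\tilde\phi-\varepsilon P)&=p^\top D\Theta\,p+2\mu u^\top(p-D\Theta\,p)+\big(\nabla\psi(\Theta(u))-\nabla\psi(u)\big)^\top D\Theta\,p\\&\ge\tfrac12\|\Pi_kp\|^2-C_1h\delta\end{aligned}\tag{3.7}$$

for an absolute constant $C_1\ge13$. Choose

$$\varepsilon=\frac{\eta^2}{4B_1},\qquad\lambda=\frac{\varepsilon\eta}2,\qquad\delta=\min\Big\{\tau,\frac\lambda{C_1h}\Big\}.$$

Then $|\tilde\phi-\phi|\le13h\delta+\eta^2/4\le1$. Both $\psi\circ\Theta$ and $P$ vanish outside $\Omega$, so (i) holds.

We next prove (iii), in which case $k<d$. If $\|\Pi_kp\|\ge\eta$, then (3.7) gives $\mathcal L\tilde\phi\ge\eta^2/4-\lambda\ge\lambda$. Assume now that $\|\Pi_kp\|<\eta$. By (3.7), it suffices to show that $\mathcal LP\ge\eta$.

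Consider any $j\le k$ such that $\bar u=\Pi_ju$ satisfies $\|u-\bar u\|\le3\tau$. Then $\|\Pi_jp(\bar u)\|\le2\eta$. By convexity and (3.5),

$$\tfrac\mu2\|\bar u\|^2-\Delta\le p(\bar u)^\top\bar u\le2\eta\|\bar u\| .$$

Since $2\mu\Delta=\eta^2$, we obtain $\mu\|\bar u\|\le5\eta$ and $\mu\|u\|\le6\eta$. So $S'=1$ at both points, and $\|\Pi_j\nabla\phi_0(\bar u)\|\le7\eta$. Lemma 3.1 therefore applies to $\bar u$. For the node $I$ containing coordinate $j+1$, it gives

$$p_{\ell(I)}(u)\le-\frac1{2h}+\eta<-\eta. \tag{3.8}$$

Let $J$ contain coordinate $k+1$. The choice $j=k$ is allowed, and $s_{\ell(J)}<\tau^2$. If $J>1$, then $s_{\ell(J-1)}>9\tau^2$. Otherwise $j=\ell(J-1)-1$ would be allowed, and (3.8) would contradict $\|\Pi_kp\|<\eta$, since $\ell(J-1)\le k$. Consequently $\omega_J=1$ and $P=P_J$ near $u$.

If $J$ is internal, (3.8) gives $\mathcal LP=-p_{\ell(J)}>\eta$.

If $J$ is a leaf, Lemma 3.1 shows that $\Psi(\rho_G)\le7h^2$ at both $u$ and $\Theta(u)$. So $P=\log(1+\|y\|^2)$ near $u$. Furthermore,

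$$\alpha\ge\frac1{7h^2}>5\eta,\qquad|\beta|\le\theta(\eta+\mu\|u\|)\le4\eta,\qquad\|y\|\ge\frac{t_J}{\sqrt2}-\delta\ge1 .$$

By (3.6), $\mathcal LP\ge\alpha-|\beta|\ge\eta$. This proves (iii).

For (ii), let $k<d$ be arbitrary and $u\in V_k$. The gradients of $\mu\|u\|^2$, of $\psi\circ\Theta$ and of all cutoff factors lie in $V_k$, by Lemma 3.2(ii) or by evenness in each coordinate. If $u$ is in the support of $P_J$, all nodes before $J$ lie within the first $k$ coordinates. This settles the case of internal $J$. For a leaf, $\|y\|^2$ couples only consecutive coordinates of $u_J$, and the first of them with $u_{J^-}$. Its gradient thus lies in $V_{k+1}$. □

### 3.3. Derivative estimates

Let $|\xi|_u^2=\xi^\top H(u)\xi$, so that $\mu\|\xi\|^2\le|\xi|_u^2\le B\|\xi\|^2$. We call a scalar, vector or matrix valued map $a$ *controlled* if

$$\|a\|\lesssim1,\qquad\|Da[\xi]\|\lesssim|\xi|_u,\qquad\|D^2a[\xi,\xi]\|\lesssim|\xi|_u^2 .$$

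Sums and products of controlled maps are controlled. Define

$$b=\mu\tilde\phi,\qquad c_1=2\mu\big(1-\vartheta(2u_d^2/\delta^2)\big),\qquad\mathcal F=\{\|p\|^2,\ \mathcal L\|p\|^2,\ b,\ \mathcal Lb,\ c_1\}.$$

By (3.5) and Lemma 3.3(i), $b\ge1$ everywhere.

**Lemma 3.4.** *The following hold on $\Omega$.*

*(i) Every $a\in\mathcal F$ is controlled. Also $|\mathcal L\tilde\phi|\lesssim1$ and $\mu\nabla\tilde\phi^\top H^{-1}\nabla\tilde\phi\lesssim1$.*

*(ii) $\|D^3a[X,\cdot,\cdot]\|\lesssim1$ whenever $a\in\mathcal F$ and $X$ is $p$ or the gradient of a member of $\mathcal F$.*

**Proof.** *Step 1: the functions built from $\phi$.* Write $W=(\rho,1)/\Psi(\rho)=(v,\nu)$ and $\hat\xi=(\xi,0)-(v^\top\xi)W$. Then $\|\hat\xi\|\ge\nu\|\xi\|$, and differentiation in $\rho$ gives

$$D^2\Psi[\xi,\xi]=\nu\|\hat\xi\|^2,\quad DW[\xi]=\nu\hat\xi,\quad D^2W[\xi,\xi]=-\nu^2\big(2(v^\top\xi)\hat\xi+\|\hat\xi\|^2W\big).$$

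Hence $\|DW[\xi]\|^2+\|D^2W[\xi,\xi]\|\le4D^2\Psi[\xi,\xi]$. Both $\nabla\Psi=v$ and $\nabla^2\Psi=\nu(I-vv^\top)$ are polynomials in $W$. So $Y=\nabla\phi_0$ and $Y=\nabla^2\phi_0$ satisfy

$$\|DY[\xi]\|^2+\|D^2Y[\xi,\xi]\|\lesssim\xi^\top\nabla^2\phi_0\,\xi .$$

By (3.4), $H\succeq S'\nabla^2\phi_0+\mu I$. The $u$-derivatives of $S'$ are $\lesssim\mu$, so $S'Y$ is controlled. The remaining terms in (3.4) are $\lesssim1$ and have derivatives $\lesssim\mu$, as does $c_1$. Therefore $p$, $H$, $\|p\|^2$, $\mathcal L\|p\|^2=2p^\top Hp$ and $c_1$ are controlled. Their third derivatives are $\lesssim1$.

*Step 2: the functions $b$ and $\mathcal Lb$.* If $u$ is in the support of a leaf term $P_J$, put

$$\|\xi\|_*=\|\xi\|+\frac{\|T\,D\rho_J[\xi]\|}{\sqrt{1+\|y\|^2}} .$$

Otherwise put $\|\xi\|_*=\|\xi\|$. On that support $|\xi|_u^2\ge\nu_G^3\|D\rho_J[\xi]\|^2$ and $\nu_G\gtrsim1$. Since $\|T\|\le4m$ and $\mu m^2\le4$, in both cases

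$$\|\xi\|_*\lesssim m\|\xi\|,\qquad\mu\|\xi\|_*^2\lesssim|\xi|_u^2. \tag{3.9}$$

The $i$th derivatives in $y$ of

$$\log(1+\|y\|^2),\qquad\frac{\|y\|^2}{1+\|y\|^2},\qquad\frac{y_1}{1+\|y\|^2}$$

are bounded by $C(1+\|y\|^2)^{-i/2}$ for $i\ge1$. By (3.6), the leaf terms of $\tilde\phi$ and $\mathcal L\tilde\phi$ are combinations of these three functions, with coefficients that are $\lesssim1$ together with their derivatives. All other terms have derivatives $\lesssim1$. Thus $|\mathcal L\tilde\phi|\lesssim1$, and

$$|D^iF[\xi^1,\dots,\xi^i]|\lesssim\|\xi^1\|_*\cdots\|\xi^i\|_*,\qquad F\in\{\tilde\phi,\mathcal L\tilde\phi\},\quad i=1,2,3. \tag{3.10}$$

Since $b\lesssim1$ on $\Omega$, (3.9) and (3.10) complete the proof of (i).

*Step 3: third derivatives.* By Step 1, (3.9) and (3.10), item (ii) follows once we show that $\|X\|_*\lesssim1$.

The gradients of $b$, $\mathcal Lb$ and $c_1$ have norm $\lesssim\mu m$. For them, $\|X\|_*\lesssim\mu m^2\le4$.

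Now let $X=\nabla a$ with $a\in\{\phi,\|p\|^2,\mathcal L\|p\|^2\}$. Then $\|X\|\lesssim1$, so only points in the support of a leaf term $P_J$ need attention. Let $u^\perp$ be the component of $u_J$ orthogonal to $\pi$. The function $a$ is invariant under the orthogonal maps of the block $J$ that fix $\pi$. Hence $X_J=\alpha'u^\perp+\beta'\pi$.

The component of $X_J$ orthogonal to $\pi$ vanishes when $u^\perp$ is replaced by zero, and $\|\nabla^2a\|\lesssim1$ on the ball $\Omega$. We may therefore take $|\alpha'|\lesssim1$. Finally, $u^\perp=\rho_J-(\pi^\top\rho_J)\pi$ and $T\pi=e_1$, so

$$\|T\,D\rho_J[X]\|\le|\alpha'|\big(\|y\|+\|\rho_J\|\big)+2\|X\|\lesssim1+\|y\| .\qquad\square$$

### 3.4. Construction of the objective function

**Lemma 3.5.** *There is $f\in C^\infty(\mathbb R^{d+1})$ satisfying H1–H2 with $Q\lesssim4^h$ such that*

*(i) $\nabla r(x)\in V_{k+1}$ whenever $x\in V_k$ and $k<d$;*

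*(ii) $\|\nabla f(x)\|>\frac12\|\nabla f(0)\|$ for all $x\in V_d$.*

**Proof.** *Step 1: the prescribed merit function.* Let $1\le B_2\lesssim1$ bound $b$, $\|p\|^2$, $|\mathcal L\tilde\phi|$ and $\mu\nabla\tilde\phi^\top H^{-1}\nabla\tilde\phi$ on $\Omega$. Put $A=32B_2^2/\lambda$ and

$$R=2b+\frac{A^2}{2(A+4b)}=\frac A2+\frac{8b^2}{A+4b},\qquad q=\sqrt{2R-\|p\|^2},\qquad c=-\frac{\mathcal Lq}q+c_1 .$$

Then $\nabla R=\Gamma\mu\nabla\tilde\phi$, where $\Gamma=2-2A^2/(A+4b)^2\ge4/A$. On $\Omega$,

$$\Gamma\le\frac\lambda{2B_2},\qquad A\le2R\le A+1,\qquad\frac A2\le q^2\le2A .$$

So on $\Omega$, $q$ and $c$ are smooth functions of the members of $\mathcal F$, with partial derivatives $\lesssim1$.

Outside $\Omega$ we have $b=\mu^2\|u\|^2$, $p=2\mu u$, $H=2\mu I$, and

$$q=\frac A{\sqrt{A+4b}},\qquad c-c_1=\frac{8\mu b}{A+4b}.$$

The $i$th derivatives of these two functions are $\lesssim\|u\|^{-i}$. The derivatives of $c_1$ involve only $u_d$ and vanish for $|u_d|>\delta$.

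With Lemma 3.4 and the chain rule, we conclude that $q$ and $c$ are controlled on all of $\mathbb R^d$, and that

$$\|D^ia[X,\dots]\|\lesssim1\qquad\text{for }a\in\{q,c\},\quad X\in\{p,\nabla q,\nabla c\},\quad i=1,2,3, \tag{3.11}$$

where $X$ fills one argument of $D^ia$.

*Step 2: a Schur complement.* Let $\Sigma=c-\nabla q^\top H^{-1}\nabla q$. From $q\nabla q=\nabla R-Hp$ we get

$$q^2(\Sigma-c_1)=p^\top\nabla R-\nabla R^\top H^{-1}\nabla R=\Gamma\mu\big(\mathcal L\tilde\phi-\Gamma\mu\nabla\tilde\phi^\top H^{-1}\nabla\tilde\phi\big).$$

There are three cases.

- If $u\in\Omega$ and $|u_d|<\delta$, Lemma 3.3(iii) gives $\Sigma\ge\Gamma\mu\lambda/(4A)$.
- If $u\in\Omega$ and $|u_d|\ge\delta$, then $c_1=2\mu$ and $\Sigma-c_1\ge-\mu$.
- If $u\notin\Omega$, then $\Sigma-c_1=4\Gamma\mu b/(A+4b)$.

Thus $\Sigma\gtrsim\mu$ everywhere.

We also have $\|H^{-1}\nabla q\|\lesssim1$. On $\Omega$ this follows from $qH^{-1}\nabla q=\Gamma\mu H^{-1}\nabla\tilde\phi-p$ and $\|\mu H^{-1}\nabla\tilde\phi\|^2\le B_2$. Outside $\Omega$ it follows from $\|\nabla q\|\lesssim\mu$. Hence the form

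$$M(\xi,\zeta)=|\xi|_u^2-2\zeta\nabla q^\top\xi+c\zeta^2=|\xi-\zeta H^{-1}\nabla q|_u^2+\Sigma\zeta^2$$

satisfies, for some constant $\mu'$ with $\mu\lesssim\mu'\le1$,

$$M(\xi,\zeta)\ge\mu'(\|\xi\|^2+\zeta^2),\qquad|\xi|_u^2\lesssim M(\xi,\zeta)+\zeta^2. \tag{3.12}$$

*Step 3: strong convexity.* For $0<z_0\le\frac12$, let $\chi(z)=z\,\vartheta(z^2/z_0^2)$ and $\hat z=\min\{|z|,z_0\}$. Then $|\chi|\le2\hat z$, $|\chi'|\le C$ and $|\chi''|\le C\hat z/z_0^2$. Define

$$f(u,z)=\phi(u)-\chi(z)q(u)+\tfrac12\chi(z)^2c(u)+K(z),$$

with $K$ chosen below. The Hessian form of $f$ at $(\xi,\zeta)$ equals $M(\xi,\chi'\zeta)+K''\zeta^2$ plus the remainder

$$\chi\big(\tfrac12\chi D^2c-D^2q\big)[\xi,\xi]+2\chi\chi'\zeta\,Dc[\xi]+\chi''(\chi c-q)\zeta^2 .$$

Since $q$ and $c$ are controlled, (3.12) bounds the absolute value of the remainder by

$$B_3\hat z\big(M(\xi,\chi'\zeta)+z_0^{-2}\zeta^2\big),$$

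where $1\le B_3\lesssim1$ does not depend on $z_0$. Take $z_0=1/(2B_3)$ and $\Lambda=B_3/z_0^2$. Choose $K\in C^\infty$ with

$$K(0)=K'(0)=K''(0)=0,\qquad|K''-2\Lambda\hat z|\le\mu'/4,\qquad|K'''|\le2\Lambda,$$

and $K'''=0$ for $|z|\ge1$. To obtain $K''$, mollify $2\Lambda\hat z$ at a small enough scale and subtract the value at zero. The Hessian form is then at least

$$\tfrac12M(\xi,\chi'\zeta)+\big(\Lambda\hat z-\tfrac{\mu'}4\big)\zeta^2\ge\tfrac{\mu'}4(\|\xi\|^2+\zeta^2).$$

The last inequality uses $\chi'=1$ when $|z|\le z_0$, and $\Lambda\hat z\ge1$ otherwise. So H1 holds with $\sigma=\mu'/4\gtrsim2^{-h}$.

*Step 4: smoothness of $r$.* We have $\nabla^2r=(\nabla^2f)^2+D^3f[\nabla f,\cdot,\cdot]$, and the formula in Step 3 shows that $\|\nabla^2f\|\lesssim1$. Write $\nabla f=(X,\partial_zf)$, where $X=p-\chi\nabla q+\frac12\chi^2\nabla c$.

The term $D^3\phi[X,\cdot,\cdot]$ is $\lesssim1$ on $\Omega$ and vanishes outside it. Every other term of $D^3f[\nabla f,\cdot,\cdot]$ vanishes for $|z|\ge1$. For $|z|\le1$, both $\partial_zf$ and the derivatives of $\chi$ and $K$ up to order three are $\lesssim1$. Terms containing $X$ are bounded by (3.11). Terms containing $\partial_zf$ involve at most two derivatives of $q$ or $c$. Hence $\|\nabla^2r\|\lesssim1$, and $Q\lesssim4^h$.

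*Step 5: the chain property.* At $z=0$ we have $\nabla f=(p,-q)$. Therefore $r(u,0)=R(u)$ and

$$\nabla r(u,0)=\begin{pmatrix}H&-\nabla q\\-\nabla q^\top&c\end{pmatrix}\begin{pmatrix}p\\-q\end{pmatrix}=\begin{pmatrix}\Gamma\mu\nabla\tilde\phi\\-qc_1\end{pmatrix}.$$

Since $c_1=0$ when $u_d=0$, Lemma 3.3(ii) gives (i). Item (ii) follows from $2R\ge A$ and $2R(0)\le A+1$. □

**Proof of Theorem 3.1.** Let $h^{C_0}4^h$ be the bound on $Q$ in Lemma 3.5. Given a large $Q$, take the largest $h$ with $h^{C_0}4^h\le Q$. By (3.1), $N=d\ge Q^{3/4}/(\log Q)^C$. After multiplication by a constant, the function $f$ of Lemma 3.5 satisfies H1–H2 with the prescribed $\sigma$ and $L$.

We finish with the standard rotation argument [4,14]. Translate so that $x_0=0$. For a matrix $O\in\mathbb R^{n\times(d+1)}$ with orthonormal columns $o_j$, set

$$f_O(x)=f(O^\top x)+\tfrac\sigma2\|x-OO^\top x\|^2 .$$

Its merit function is $r(O^\top x)+\frac{\sigma^2}2\|x-OO^\top x\|^2$, so $f_O$ satisfies H1–H2.

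When the method produces $x_k$, $0\le k\le d$, choose a unit vector $o_{k+1}$ orthogonal to $x_1,\dots,x_k$ and to $o_1,\dots,o_k$. This is possible because $n\ge2d+1$. The choices ensure that $O^\top x_k\in V_k$. For $k<d$, Lemma 3.5(i) shows that the evaluation at $x_k$ depends only on $o_1,\dots,o_{k+1}$. The construction is thus consistent with the final matrix $O$. By Lemma 3.5(ii),

$$\|\nabla f_O(x_k)\|\ge\|\nabla f(O^\top x_k)\|>\tfrac12\|\nabla f_O(0)\|,\qquad k=0,\dots,d .\qquad\square$$

**Remark 3.1.** By Lemma 3.5, the same bound holds, on a single function started at $x_0=0$, for all sequences with $x_{k+1}\in\operatorname{span}\{\nabla r(x_0),\dots,\nabla r(x_k)\}$. The coefficients may be random or may come from exact subspace searches.

## 4. Conclusions and future work

Under H1–H2, the deterministic high-dimensional cost of halving $\|\nabla f\|$ from the merit function alone is $Q^{3/4}$, up to logarithmic factors. This is below the cost $Q$ for general Polyak–Łojasiewicz functions and above the cost $Q^{1/2}$ for quadratics. With access to $\nabla f$, the order $Q^{1/4}$ suffices up to a logarithm. The direction $-\nabla f$ used by DWGM therefore carries information that no deterministic use of $r$ and $\nabla r$ can replace at comparable cost.

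Our lower bound concerns a fixed reduction of the gradient norm. It does not contain a factor $\log(1/\epsilon)$, and it does not cover randomized methods that leave the span of the observed gradients. The exact logarithmic factors are also open. On the practical side, Algorithm 1 has not been tested numerically, and a version that estimates $\sigma$ and $L$ during the iterations would be useful.
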